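# Finite-Sample Guarantees for Robust Standard Errors with Normal Errors and Bounded Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmarking experiments often have only a few independent top-level units, such as builds of a system, and these need not be equally noisy. With normal errors and confidence of at least 91.7%, Student's interval for one mean is known to survive arbitrary unequal variances. For two systems, the corresponding guarantee has been established with numerical help for up to 50 units per system. With fixed effects, one generally relies on approximations, a numerical worst-case search, or a Cauchy bound.

We prove one inequality that addresses all three situations. Studentize a sum of independent centred normal errors by a non-negative quadratic variance estimator that is never biased downwards and never exceeds $n/(n-1)$ times the sum of squared errors, for an integer $n\ge2$. At every threshold, the tail probability is at most the worst case for Student's statistic on $n$ observations. Consider now any linear model with independent normal clusters of arbitrary covariance, in which a leverage computed from the design is at most $1/n$. It follows that the cluster-robust standard error, multiplied by $\sqrt{n/(n-1)}$ and by Student's quantile with $n-1$ degrees of freedom, has guaranteed coverage at confidence 91.7% and above. At these levels we also obtain the two-sample guarantee for all sample sizes, its extension to any number of samples, and the validity of the Kalibera–Jones interval for a ratio of means. The results extend to normal scale mixtures, and the bound is attained.

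## 1. Introduction

A reported speed-up needs a statement of its uncertainty. Kalibera and Jones [2020] provide one for experiments that repeat compilations, executions and measurements. They reduce each binary to its mean and apply Fieller's [1954] construction to the ratio of two system means. With $n$ binaries per system, they use Student's quantile with $n-1$ degrees of freedom.

Binaries are expensive, so $n$ is small. The support for the interval, however, comes from asymptotics and simulation, within a balanced model that has constant variance at each level. One binary may well be much noisier than another. Kalibera and Jones also leave two tasks for further work: including fixed effects, such as the platform, and summarizing over benchmarks.

These issues lead to one question. *When every top-level unit has its own unknown variance, how many degrees of freedom can safely be claimed?* The same question arises wherever robust standard errors are used. We answer it for errors that are normal given their variances, in designs where no unit has leverage above one half.

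The contributions of this paper are:

1. **A Worst-Case Theorem.** Within a large class of studentized sums, in any dimension, Student's statistic on $n$ observations has the largest worst-case tail at every threshold (Theorem 5.1).
2. **Intervals with Fixed Effects.** At confidence 91.7% and above, an explicit multiplier makes heteroscedasticity-robust and cluster-robust standard errors valid in finite samples (Theorem 5.8). It tends to the normal quantile as the leverage tends to zero. A variant corrects each unit by its own leverage (Theorem 5.10).
3. **Intervals for Contrasts and Ratios.** At the same levels, the smallest sample size minus one is a valid number of degrees of freedom for any number of samples, each of size at least two (Corollary 5.9).
4. **Exactness.** For contrasts of means, we determine the worst-case error probability at every threshold (Proposition 6.1).

## 2. Background: Current Guarantees

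### 2.1 Currently Used Methods

Two means are usually compared using the standard error $(S_1^2/n_1+S_2^2/n_2)^{1/2}$. If each sample is normal with constant variance, then $\min(n_1,n_2)-1$ degrees of freedom are conservative [Mickey and Brown 1966; see also Banerjee 1961]. Wang and Liu [2026] and Taraldsen [2026] are recent treatments of this classical Behrens–Fisher setting.

For regression, the standard tool is the sandwich estimator of White [1980], or its clustered form [Liang and Zeger 1986]. Its justification is asymptotic. Small-sample corrections such as that of Bell and McCaffrey [2002] are calibrated under a working covariance model.

### 2.2 What Is Known for Arbitrary Variances

The closest earlier result is due to Bakirov and Székely [2006]. They find the worst-case tail of the one-sample $t$-statistic for independent normal observations with arbitrary variances. Student's interval remains valid at error levels
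$$\alpha\le\alpha_0:=2\Phi(-\sqrt3)=0.0832\ldots$$
Ibragimov and Müller [2010] build a method of inference on this, by estimating a parameter separately in each cluster. Bester, Conley and Hansen [2011] connect the cluster-robust statistic to Student's when the clusters have asymptotically identical designs.

Building on Bakirov [1998], Ibragimov and Müller [2016] establish the two-sample analogue for sample sizes up to 50, by a partly numerical argument.

For general normal regressions, Pötscher and Preinerstorfer [2025] give conditions under which valid critical values exist, and compute them by maximizing over variances. Hansen [2022] bounds the jackknife $t$-statistic by the Cauchy distribution. His bound needs no leverage condition, but its 95% multiplier is 12.7 however large the experiment is.

### 2.3 What Is Missing

To our knowledge, no earlier result gives an explicit finite-sample multiplier that holds for all variances in general designs and approaches the normal quantile.

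The classical arguments use the convexity of the $\chi^2_1$ tail together with the independence of the estimate and its standard error. Unequal variances destroy that independence. The one-sample argument of Bakirov and Székely uses symmetry between observations, which a general design lacks.

## 3. Outline of the New Method

An interval misses when a Gaussian quadratic form is positive. This form has at most one positive eigenvalue. We compare its spectrum with that of Student's form on $k\le n$ observations, whose variances are obtained by pooling the smaller original variances.

No single $k$ is used for all cases. The miss probability is convex in the normalized negative eigenvalues, and its tangent plane tells us which $k$ to choose. This part of the proof does not use the theorem of Bakirov and Székely. We use their theorem afterwards, to evaluate the bound.

Section 4 gives the resulting recipes. Section 5 gives the assumptions and proofs.

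## 4. For Practitioners: The Intervals without Proofs

A *unit* is one repetition at the highest level, for example one binary with all its measurements. We assume that, given their variances, the errors are normal and are independent between units. Variances may differ arbitrarily. Measurements within a unit may be arbitrarily correlated, as when several benchmarks share a binary. The design, including all repetition counts, is fixed in advance and need not be balanced.

Throughout, $0<\alpha\le\alpha_0$. We write $q_\nu$ for the $1-\alpha/2$ quantile of Student's distribution with $\nu$ degrees of freedom, and $z$ for the corresponding normal quantile.

**Comparing systems.** Suppose the units fall into cells, such as combinations of system and platform. Cell $s$ has $n_s\ge2$ unit summaries, with true mean $\mu_s$, sample mean $\overline Y_s$ and sample variance $S_s^2$. Put $n=\min_s n_s$. For a contrast $\sum_s b_s\mu_s$, report
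$$\sum_s b_s\overline Y_s\ \pm\ q_{n-1}\sqrt{\sum_s b_s^2S_s^2/n_s}. \tag{1}$$
For a ratio $\sum_s b_s\mu_s/\sum_s d_s\mu_s$, report the set of $\theta$ satisfying
$$\Big(\sum_s(b_s-\theta d_s)\overline Y_s\Big)^2\le q_{n-1}^2\sum_s(b_s-\theta d_s)^2S_s^2/n_s. \tag{2}$$
For the ratio of two cell means with equal cell sizes, (2) is the Kalibera–Jones interval whenever it is bounded.

**Including fixed effects.** Let $Y_i=X_i\beta+\varepsilon_i$ be the vector of measurements from unit $i$, for $i=1,\dots,N$. Let
$$\hat\theta=\sum_i a_i^{\top}Y_i\qquad\text{estimate}\qquad\theta=\sum_i a_i^{\top}X_i\beta,$$
where the $a_i$ are fixed. Every least-squares coefficient has this form.

Form the matrix $G$ with rows $a_i^{\top}X_i$. Let $h_i$ be the diagonal entries of the orthogonal projection onto its column space. These are the *leverages* in this paper. They generally differ from the usual hat values of the regression.

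Choose the largest integer $n$ with $\max_i h_i\le1/n$. If $n\ge2$, report
$$\hat\theta\ \pm\ q_{n-1}\sqrt{\frac n{n-1}\,\hat V},\qquad \hat V=\min_{\beta'}\sum_i\big(a_i^{\top}(Y_i-X_i\beta')\big)^2. \tag{3}$$
The usual sandwich estimator evaluates this sum at the least-squares estimate. It is at least $\hat V$, so it may be used instead.

| $n$ | 2 | 3 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| 95% multiplier of $\sqrt{\hat V}$ | 17.97 | 5.27 | 3.10 | 2.38 | 2.15 | 2.03 | 1.99 |

**Example.** Fifteen independent sessions each measure the difference between two systems. A heap setting $u_i\in\{-1,0,1\}$ takes each value five times, and we model the mean difference as $\theta+\beta_1u_i$. Then $a_i=1/15$ and $h_i=1/15+u_i^2/10\le1/6$, so $n=6$.

With RSS denoting the residual sum of squares, the 95% half-width is $2.82\sqrt{\mathrm{RSS}}/15$. The textbook half-width, which assumes equal variances, is $2.32\sqrt{\mathrm{RSS}}/15$.

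## 5. For Scientists: The Worst-Case Theorem and Its Proof

### 5.1 Statement

Let $x_1,\dots,x_N$ be independent, with $x_i\sim N(0,v_i)$ and $v_i\ge0$. Put $S=\sum_i x_i$. For an integer $n\ge2$, call a symmetric $N\times N$ matrix $D$ *$n$-regular* if
$$0\preceq D\preceq\frac n{n-1}I\qquad\text{and}\qquad D_{ii}\ge1\ \text{ for all } i.$$
The diagonal condition says that $E(x^{\top}Dx)\ge\operatorname{var}(S)$ for every choice of variances.

The worst-case tail of Student's statistic is
$$W_n(t)=\sup_{v\in[0,\infty)^n}\Pr\left[\Big(\sum_{i=1}^n x_i\Big)^2>t^2\,\frac n{n-1}\sum_{i=1}^n(x_i-\bar x)^2\right].$$

**Theorem 5.1.** *For every $N$, every $n$-regular $D$, all variances $v_i\ge0$ and every $t>0$,*
$$\Pr\big[S^2>t^2\,x^{\top}Dx\big]\le W_n(t).$$

With a single non-zero variance, Student's statistic has modulus one. Hence $W_n(t)=1$ for $t<1$, and we may fix $t\ge1$. Put
$$c=\frac{nt^2}{n-1},\qquad \kappa=1+\frac cn,\qquad\text{so that}\qquad \kappa-c=1-t^2\le0.$$
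The event defining $W_n(t)$ is $\kappa(\sum x_i)^2>c\sum x_i^2$.

For a positive vector $w$ of any length $k$, let
$$M(w)=\kappa\sqrt w\sqrt w^{\top}-c\operatorname{diag}(w),$$
with the square root taken coordinatewise. Let $\xi$ be standard normal. Padding $w$ with zeros gives
$$\Pr[\xi^{\top}M(w)\xi>0]\le W_n(t)\qquad\text{if }k\le n. \tag{4}$$

We write the eigenvalues of a symmetric $d\times d$ matrix $B$ as
$$-\ell_1(B)\le\dots\le-\ell_{d-1}(B)\le\rho(B).$$
For $0\le j\le d-1$, the sum of the $d-j$ largest is
$$E_j(B)=\rho(B)-\sum_{l=j+1}^{d-1}\ell_l(B)=\operatorname{tr}B+\sum_{l=1}^{j}\ell_l(B).$$

In Lemmas 5.2–5.6 we take $v_1\ge\dots\ge v_N>0$ and $V=\operatorname{diag}(v)$. The all-ones matrix is $J$.

### 5.2 Comparing the Spectra

The first lemma applies the majorization theorem of Bapat and Sunder [1985]. We include its short proof.

**Lemma 5.2.** *Let $C\succeq0$ with all $C_{ii}\le1$, and let $Q=V^{1/2}(\kappa C-cI)V^{1/2}$. Then $E_j(Q)\le E_j(M(v))$ for $0\le j\le N-1$.*

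*Proof.* Let $\tilde C$ be $C$ with its diagonal raised to one. Then $\tilde C\succeq0$ and $Q\preceq M(v)\circ\tilde C$, where $\circ$ is the entrywise product. For an orthogonal projection $\Pi$ of rank $N-j$,
$$\operatorname{tr}(\Pi Q)\le\operatorname{tr}\big((\Pi\circ\tilde C)M(v)\big).$$
The Schur product theorem, applied to $\Pi$ and $I-\Pi$, gives $0\preceq\Pi\circ\tilde C\preceq I$. This matrix has trace $N-j$, so the right side is at most the sum of the $N-j$ largest eigenvalues of $M(v)$. Now maximize over $\Pi$. ∎

We next reduce the dimension. For $2\le k\le N$, let $r$ be the least integer in $\{0,\dots,k-1\}$ such that
$$v_{r+1}\le m:=\frac1{k-r}\sum_{i>r}v_i.$$
The value $r=k-1$ always qualifies. If $r\ge1$, minimality gives $(k-r+1)v_r>v_r+(k-r)m$, and so $v_r>m$. Define the *pooled variances*
$$v^{[k]}=(v_1,\dots,v_r,m,\dots,m)\in(0,\infty)^k.$$
They have the same sum as $v$.

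**Lemma 5.3.** *Let $w=v^{[k]}$. Then $\ell_j(M(w))>0$ for $1\le j\le k-1$, and $E_j(M(v))\le E_j(M(w))$ for $0\le j\le k-1$.*

*Proof.* On the hyperplane orthogonal to $\sqrt w$, the form of $-M(w)$ is at least $cm$ times the squared norm. Hence $\ell_j(M(w))\ge cm>0$ for $1\le j\le k-1$.

Fix such a $j$, and put $\tau=\ell_j(M(w))$. Define a linear map $\eta\mapsto\eta'$ from $\mathbb R^N$ to $\mathbb R^k$ by
$$\eta'_i=\eta_i\quad(i\le r),\qquad \eta'_i=\frac{\sum_{l>r}\sqrt{v_l}\,\eta_l}{(k-r)\sqrt m}\quad(r<i\le k).$$
Then $\sqrt w^{\top}\eta'=\sqrt v^{\top}\eta$. By Cauchy–Schwarz, $\sum_{i>r}\eta_i'^2\le\sum_{l>r}\eta_l^2$. Since $cv_l-\tau\le cm-\tau\le0$ for $l>r$, it follows that
$$\eta'^{\top}(-M(w)-\tau I)\eta'\ \ge\ \eta^{\top}(-M(v)-\tau I)\eta.$$

Suppose $\ell_j(M(v))>\tau$. The right side is then positive definite on a subspace of dimension $j$. The map is injective on that subspace, and the left side is positive definite on its image. This gives $\ell_j(M(w))>\tau$, a contradiction.

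Thus $\ell_j(M(v))\le\ell_j(M(w))$ for $j\le k-1$. The two matrices have equal traces, which proves the claim about $E_j$. ∎

These two lemmas do not bound the positive eigenvalue on its own. For that, we use the non-negativity of the variance estimator.

**Lemma 5.4.** *Let $N\ge n$, and let $0\preceq P\preceq I$ with all $P_{ii}\le1/n$. Put $A=J-c(I-P)$ and $Q=V^{1/2}AV^{1/2}$. If $\rho(Q)>0$, then $\rho(Q)\le\rho(M(v^{[n]}))$.*

*Proof.* Let $w=v^{[n]}$, with $r$ and $m$ as above. Choose $y\in\mathbb R^N$ with $\sum_i y_i^2/v_i=1$ and $y^{\top}Ay=\rho(Q)$. We construct a test vector $y'\in\mathbb R^n$ that does at least as well.

Choose $\mu\ge0$ such that
$$n\mu+\sum_{i\le r}(|y_i|-\mu)_+=\|y\|_1. \tag{5}$$
This is possible because the left side is continuous, is at most $\|y\|_1$ at zero, and tends to infinity. Put $p_i=(|y_i|-\mu)_+$ for $i\le r$, and $p_i=0$ otherwise. Let $y'_i=\mu+p_i$ for $i\le n$. By (5),
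$$\sum_i y'_i=\|y\|_1\ge\Big|\sum_i y_i\Big|. \tag{6}$$

*The weighted norm does not increase.* Put
$$e=\frac1{n-r}\sum_{i>r}|y_i|,\qquad \delta=\sum_{i\le r}(\mu-|y_i|)_+.$$
Equation (5) says that $(n-r)(e-\mu)=\delta\ge0$. For $i\le r$ we have $y'_i=\max(|y_i|,\mu)$ and $v_i\ge m$. Therefore
$$\sum_{i\le r}\frac{y_i'^2-y_i^2}{v_i}\le\frac{2\mu\delta}m\le\frac{(n-r)(e^2-\mu^2)}m.$$
By Cauchy–Schwarz, $(n-r)e^2/m\le\sum_{i>r}y_i^2/v_i$. Together these give
$$\sum_{i\le n}y_i'^2/w_i\le1. \tag{7}$$

*The variance estimate does not increase.* Write $y=\tilde p+u$, where $\tilde p_i=\operatorname{sign}(y_i)p_i$. Then $\|u\|_1=n\mu$ and $\tilde p^{\top}u=\mu\|p\|_1$. Since $P\succeq0$, we have $|P_{il}|\le1/n$. Hence
$$\tilde p^{\top}(I-P)u\ge\mu\|p\|_1-\frac{\|p\|_1\|u\|_1}n=0.$$
Also $u^{\top}(I-P)u\ge0$. Consequently,
$$y^{\top}(I-P)y\ \ge\ \tilde p^{\top}(I-P)\tilde p\ \ge\ \|p\|_2^2-\frac{\|p\|_1^2}n=\sum_{i\le n}(y'_i-\bar y')^2. \tag{8}$$

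By (6) and (8),
$$\kappa\Big(\sum_i y'_i\Big)^2-c\sum_i y_i'^2=\Big(\sum_i y'_i\Big)^2-c\sum_i(y'_i-\bar y')^2\ge\rho(Q)>0.$$
By (7), the Rayleigh quotient of $M(w)$ at $(y'_i/\sqrt{w_i})_i$ is at least $\rho(Q)$. ∎

### 5.3 From Spectra to Probabilities

For $\lambda\in[0,\infty)^d$ and independent standard normal $\xi_0,\dots,\xi_d$, let
$$F(\lambda)=\Pr\Big[\xi_0^2>\sum_{j=1}^d\lambda_j\xi_j^2\Big].$$

**Lemma 5.5.** *If $\lambda_1\ge\dots\ge\lambda_d>0$, there are finite numbers $0<g_1\le\dots\le g_d$ such that, for all $\lambda'\in[0,\infty)^d$,*
$$F(\lambda')\ge F(\lambda)-\sum_j g_j(\lambda'_j-\lambda_j).$$

*Proof.* Craig's [1991] formula states that, for $s\ge0$,
$$\Pr[\xi_0^2>s]=\frac2\pi\int_0^{\pi/2}e^{-s/(2\sin^2\phi)}\,d\phi.$$
Taking expectations gives
$$F(\lambda)=\frac2\pi\int_0^{\pi/2}f_\phi(\lambda)\,d\phi,\qquad f_\phi(\lambda)=\prod_j\Big(1+\frac{\lambda_j}{\sin^2\phi}\Big)^{-1/2}.$$
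Each $f_\phi$ is log-convex, and hence convex. Integrating its tangent inequality at $\lambda$ proves the claim, with
$$g_j=\frac1\pi\int_0^{\pi/2}\frac{f_\phi(\lambda)}{\sin^2\phi+\lambda_j}\,d\phi.\qquad∎$$

**Lemma 5.6.** *Let $A=\kappa C-cI$, where $C\succeq0$ and all $C_{ii}\le1$. Suppose $A$ is negative definite on some hyperplane, and put $Q=V^{1/2}AV^{1/2}$. If $N>n$ and $\rho(Q)>0$, suppose also that $\rho(Q)\le\rho(M(v^{[n]}))$. Then*
$$\Pr[x^{\top}Ax>0]\le W_n(t).$$

*Proof.* Write $\rho=\rho(Q)$ and $\ell_j=\ell_j(Q)$. We may assume $\rho>0$, since otherwise the probability is zero. As $\operatorname{tr}Q\le(\kappa-c)\sum_i v_i\le0$, we have $N\ge2$. The hyperplane assumption gives $\ell_j>0$ for $1\le j\le N-1$.

Put $\lambda_j=\ell_j/\rho$. The probability in question is $F(\lambda)$, and the trace bound gives $\sum_j\lambda_j\ge1$. Take the $g_j$ of Lemma 5.5, and put $g_0=0$ and $\gamma=\sum_jg_j\lambda_j$. Then $\gamma\ge g_1$, and
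$$\gamma\rho-\sum_{l=1}^{N-1}g_l\ell_l=0. \tag{9}$$

Let $k$ be the largest integer with
$$2\le k\le\min(n,N)\qquad\text{and}\qquad g_{k-1}\le\gamma.$$
Put $M=M(v^{[k]})$, $\rho'=\rho(M)$ and $\ell'_j=\ell_j(M)$. Lemmas 5.2 and 5.3 give
$$E_j(M)\ge E_j(Q)\qquad(0\le j\le k-1). \tag{10}$$

We claim that
$$\Lambda:=\gamma\rho'-\sum_{l=1}^{k-1}g_l\ell'_l\ge0.$$
Summation by parts and (10) give
$$\begin{aligned}
\Lambda&=(\gamma-g_{k-1})\rho'+\sum_{j=0}^{k-2}(g_{j+1}-g_j)E_j(M)\\
&\ge(\gamma-g_{k-1})\rho'+g_{k-1}\rho-\sum_{l=1}^{k-1}g_l\ell_l-g_{k-1}\sum_{l=k}^{N-1}\ell_l.
\end{aligned} \tag{11}$$

*Case 1: $k=N$, or $g_k>\gamma$.* By (10),
$$\rho'=E_{k-1}(M)\ge\rho-\sum_{l\ge k}\ell_l.$$
Substituting in (11) gives
$$\Lambda\ge\gamma\rho-\sum_{l<k}g_l\ell_l-\gamma\sum_{l\ge k}\ell_l.$$
Here $\gamma\le g_l$ for $k\le l\le N-1$, so $\Lambda\ge0$ by (9).

*Case 2: $k<N$ and $g_k\le\gamma$.* The maximality of $k$ forces $k=n$. By assumption $\rho'\ge\rho$, and (11) gives
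$$\Lambda\ge\gamma\rho-\sum_{l<k}g_l\ell_l-g_{k-1}\sum_{l\ge k}\ell_l.$$
Here $g_{k-1}\le g_l$ for $l\ge k$, so again $\Lambda\ge0$ by (9).

The $\ell'_l$ are positive by Lemma 5.3, so $\Lambda\ge0$ implies $\rho'>0$. Define
$$\lambda'=(\ell'_1/\rho',\dots,\ell'_{k-1}/\rho',0,\dots,0)\in[0,\infty)^{N-1}.$$
The claim says that $\sum_jg_j\lambda'_j\le\gamma=\sum_jg_j\lambda_j$. By Lemma 5.5 and (4),
$$F(\lambda)\le F(\lambda')=\Pr[\xi^{\top}M\xi>0]\le W_n(t).\qquad∎$$

*Proof of Theorem 5.1.* Put $P=I-\frac{n-1}nD$. Then $0\preceq P\preceq I$ and $P_{ii}\le1/n$. The event is $x^{\top}Ax>0$, where $A=J-c(I-P)$.

Delete the coordinates with zero variance and sort the others. The conditions on $P$ are preserved. If no coordinate remains, the probability is zero.

We may assume $I-P\succ0$. Indeed, $(1-\epsilon)P$ satisfies the same conditions, and its event increases to the original event as $\epsilon\downarrow0$.

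Now $A$ is negative definite on the hyperplane $\sum_i x_i=0$. Also $A=\kappa C-cI$, where $C=(J+cP)/\kappa$ satisfies $C\succeq0$ and $C_{ii}\le1$. Lemma 5.4 supplies the remaining hypothesis of Lemma 5.6. ∎

### 5.4 Confidence Intervals

We now evaluate the bound. Let $T_\nu$ have Student's distribution with $\nu$ degrees of freedom.

**Lemma 5.7 (Bakirov and Székely [2006]; see also Ibragimov and Müller [2010, Theorem 1]).** *Let $n\ge2$. For $t>1$ and $R=nt^2/(n-1+t^2)$,*
$$W_n(t)=\max_{R<k\le n}\Pr\Big[T_{k-1}^2>\frac{R(k-1)}{k-R}\Big],$$
*where $k$ ranges over integers. For $0<\alpha\le\alpha_0$, we have $W_n(q_{n-1})=\alpha$.*

Our distributional assumption is the following.

**(A)** Given some latent variable, the unit errors $\varepsilon_i$ are independent centred normal vectors with arbitrary covariance matrices.

This includes the hierarchical normal model with any number of levels and variances that differ at every node. It also includes independent Student, Laplace or symmetric contaminated-normal errors, since these are normal scale mixtures. The random scales of different units may be dependent.

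**Theorem 5.8 (Fixed effects).** *In the linear model of Section 4, assume (A) and $0<\alpha\le\alpha_0$. Suppose $\max_ih_i\le1/n$ for an integer $n\ge2$. Then interval (3) covers $\theta$ with probability at least $1-\alpha$. The same holds with the sandwich estimator in place of $\hat V$.*

*Proof.* Condition on the latent variable, and put $x_i=a_i^{\top}\varepsilon_i$. Then $\hat\theta-\theta=S$. Let $P$ be the projection onto the column space of $G$. The vector with entries $a_i^{\top}Y_i$ equals $G\beta+x$, so $\hat V=x^{\top}(I-P)x$.

The matrix $\frac n{n-1}(I-P)$ is $n$-regular. By Theorem 5.1 and Lemma 5.7, the conditional miss probability is at most $\alpha$. Average over the latent variable. Using the sandwich estimator can only widen the interval. ∎

**Corollary 5.9 (Contrasts and ratios).** *Assume (A) for the errors of the unit summaries, and let $0<\alpha\le\alpha_0$. For any number of cells and any sizes $n_s\ge2$, interval (1) has coverage at least $1-\alpha$. So does the set (2), provided $\sum_sd_s\mu_s\ne0$.*

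*Proof.* Put $x_{si}=b_s(Y_{si}-\mu_s)/n_s$. The estimation error is $S$. The estimated variance is $x^{\top}Dx$, where $D$ is block diagonal with blocks
$$\frac{n_s}{n_s-1}\Big(I-\frac J{n_s}\Big).$$
This matrix is positive semidefinite, has unit diagonal, and has largest eigenvalue $n/(n-1)$ with $n=\min_sn_s$. Apply Theorem 5.1 conditionally, and then Lemma 5.7.

For (2), use the coefficients $b_s-\theta d_s$ at the true ratio $\theta$. The corresponding contrast is zero. ∎

Theorem 5.8 charges every unit for the largest leverage. The next result lets each unit carry its own correction. For fixed weights $\omega_i>0$, let $h_i(\omega)$ be the leverages of $\operatorname{diag}(\sqrt\omega)\,G$, and put
$$\hat V_\omega=\min_{\beta'}\sum_i\omega_i\big(a_i^{\top}(Y_i-X_i\beta')\big)^2.$$

**Theorem 5.10 (Unit-specific corrections).** *Assume (A) and $0<\alpha\le\alpha_0$. If*
$$\omega_i\big(1-z^2h_i(\omega)\big)\ge1\qquad\text{for all }i, \tag{12}$$
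*then $\hat\theta\pm z\sqrt{\hat V_\omega}$ has coverage at least $1-\alpha$. If all $h_i\le1/(4z^2)$, condition (12) holds for*
$$\omega_i=\frac2{1+\sqrt{1-4z^2h_i}}.$$

*Proof.* Put $R_n=nq_{n-1}^2/(n-1+q_{n-1}^2)$. We first show that $R_n\le z^2$. For $n$ independent standard normal variables, $S^2/\sum_i x_i^2$ has positive density on $(0,n)$ and exceeds $R_n$ with probability $\alpha$. Appending a zero and applying Lemma 5.7 shows that it exceeds $R_{n+1}$ with probability at most $\alpha$. Thus $R_n$ is non-decreasing, and its limit is $z^2$.

Now take $n=\max(N,2)$ and $t=q_{n-1}$, so that $c/\kappa=R_n$. Condition on the latent variable. Put $x_i=\sqrt{\omega_i}\,a_i^{\top}\varepsilon_i$ and $e_i=\omega_i^{-1/2}$. Let $P$ project onto the column space of $\operatorname{diag}(\sqrt\omega)G$. The interval misses exactly when $x^{\top}Ax>0$, where
$$A=\frac c{z^2}ee^{\top}-c(I-P)=\kappa C-cI,\qquad C=\frac{R_n}{z^2}\big(ee^{\top}+z^2P\big).$$
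Here $C\succeq0$, and (12) gives $C_{ii}\le1$.

As before, delete coordinates with zero variance and replace $P$ by $(1-\epsilon)P$. Then $A$ is negative definite on the hyperplane orthogonal to $e$. There are at most $n$ coordinates, so Lemma 5.6 applies without its additional hypothesis. Letting $\epsilon\downarrow0$ bounds the miss probability by $W_n(t)=\alpha$.

Finally, the displayed weights satisfy $\omega_i\ge1$ and $\omega_i-z^2h_i\omega_i^2=1$. The variational formula for leverage gives
$$h_i(\omega)=\max_{G\beta'\ne0}\frac{\omega_i(G\beta')_i^2}{\sum_l\omega_l(G\beta')_l^2}\le\omega_ih_i,$$
with all leverages zero if $G=0$. This proves (12). ∎

For example, take cells with $b_s\ne0$ and $n_s>z^2$. Weights that are constant within cells give $h_i(\omega)=1/n_s$, so we may choose $\omega_i=n_s/(n_s-z^2)$. The resulting half-width is
$$z\sqrt{\sum_s\frac{n_s-1}{n_s-z^2}\,\frac{b_s^2S_s^2}{n_s}}.$$
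A small cell now inflates only its own term. The choice between this interval and (1) must be made before seeing the measurements.

## 6. Evaluation

### 6.1 The Bound Is Attained

**Proposition 6.1.** *Fix cell sizes $n_s\ge2$ and non-zero coefficients $b_s$, and put $n=\min_sn_s$. For every $t>0$, the supremum under (A) of the miss probability of (1), with $t$ in place of $q_{n-1}$, equals $W_n(t)$.*

*Proof.* The upper bound is Theorem 5.1, applied as in Corollary 5.9. For the lower bound, set all variances outside one smallest cell to zero. The statistic is then Student's statistic for that cell. ∎

With equal variances in that cell, (1) misses with probability exactly $\alpha$. Interval (3) coincides with (1) in this configuration. Hence neither multiplier can be reduced in any cell design, however many units the other cells have.

The correction can be substantial. If all the noise is in a cell of three equally noisy units, the uncorrected interval $\hat\theta\pm1.96\sqrt{\hat V}$ has coverage
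$$\Pr\big[|T_2|\le1.96\sqrt{2/3}\big]\approx75\%.$$

### 6.2 Limits of the Guarantee

**Confidence level.** Some restriction on $\alpha$ is necessary, even for one sample. Take ten equal variances, set the rest to zero, and let the sample size grow. The miss probability of the nominal 90% interval tends to $\Pr[|T_9|>1.827\ldots]$, which exceeds 10%. For $\alpha>\alpha_0$, the proofs of Theorem 5.8 and Corollary 5.9 still apply if $q_{n-1}$ is replaced by any $t$ with $W_n(t)\le\alpha$.

**Leverage.** Theorem 5.8 gives no interval when some $h_i$ exceeds $1/2$. This can happen with many fixed effects and few units. Outside cell designs, we do not claim that its multiplier is the smallest valid one for each particular design.

**Shape of the errors.** Assumption (A) allows heavy tails, but it forces symmetry. The proofs need it only for the scalars $a_i^{\top}\varepsilon_i$, so individual measurements need not be normal. Skewed or multimodal unit errors, which do occur in benchmarking, are not covered. Some assumption on shape or range is unavoidable [Bahadur and Savage 1956]. Ming et al. [2026] discuss intervals for data with a known range.

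## 7. Conclusion

Kalibera and Jones chose $n-1$ degrees of freedom as a conservative default. For conditionally normal errors and confidence of at least 91.7%, that choice is guaranteed at every sample size of two or more, even when each binary has its own variance. It remains so for unbalanced experiments and for contrasts or ratios over any number of cells, with $n$ the smallest cell size. With fixed effects, the reciprocal of the largest leverage, rounded down, takes the place of $n$, provided it is at least two.

All of these statements follow from one comparison: no $n$-regular studentization has a worse tail than Student's statistic on $n$ observations at its least favourable variances. Useful bounds for designs with higher leverage, and for skewed unit errors, remain to be found.

## References

- Bahadur, R. R. and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
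- Bakirov, N. K. 1998. Nonhomogeneous samples in the Behrens–Fisher problem. *J. Math. Sci.* 89.
- Bakirov, N. K. and Székely, G. J. 2006. Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139.
- Banerjee, S. K. 1961. On confidence interval for two-means problem based on separate estimates of variances and tabulated values of t-table. *Sankhyā A* 23.
- Bapat, R. B. and Sunder, V. S. 1985. On majorization and Schur products. *Linear Algebra Appl.* 72.
- Bell, R. M. and McCaffrey, D. F. 2002. Bias reduction in standard errors for linear regression with multi-stage samples. *Survey Methodology* 28.
- Bester, C. A., Conley, T. G. and Hansen, C. B. 2011. Inference with dependent data using cluster covariance estimators. *J. Econometrics* 165.
- Craig, J. W. 1991. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*.
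- Fieller, E. C. 1954. Some problems in interval estimation. *J. Roy. Statist. Soc. B* 16.
- Hansen, B. E. 2022. Jackknife standard errors for clustered regression. Working paper, University of Wisconsin.
- Ibragimov, R. and Müller, U. K. 2010. t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.
- Ibragimov, R. and Müller, U. K. 2016. Inference with few heterogeneous clusters. *Rev. Econ. Statist.* 98.
- Kalibera, T. and Jones, R. 2020. Quantifying performance changes with effect size confidence intervals. arXiv:2007.10899.
- Liang, K.-Y. and Zeger, S. L. 1986. Longitudinal data analysis using generalized linear models. *Biometrika* 73.
- Mickey, M. R. and Brown, M. B. 1966. Bounds on the distribution functions of the Behrens–Fisher statistic. *Ann. Math. Statist.* 37.
- Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. 2026. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
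- Pötscher, B. M. and Preinerstorfer, D. 2025. Valid heteroskedasticity robust testing. *Econometric Theory* 41.
- Taraldsen, G. 2026. Validity of the Behrens–Fisher solution. arXiv:2611.06987.
- Wang, X. and Liu, C. 2026. Revisiting the Behrens–Fisher problem: validity-first optimality. arXiv:2606.07847.
- White, H. 1980. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.
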